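# Identifiability of Switched Sparse Network Topologies from One Matrix Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascades observed on a network carry information about its hidden edges, even when the topology switches among several states. Baingana and Giannakis showed that all states of a sparse structural equation model are identifiable with probability one, provided that each node has at most $K$ incoming edges, the edge weights are continuously distributed, and the exogenous inputs have Kruskal rank at least $2K+1$. Their proof inverts the model and studies minors of the data as rational functions of the weights. The present paper replaces that analysis with a one-line matrix identity, together with the fact that a nonzero affine function of one variable has at most one root. A variant of the identity shows that Kruskal rank $K+2$ already suffices, whereas $K+1$ does not.

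## I. Introduction

News stories and infections travel along links that can rarely be observed. What can be recorded is when each node was reached, and how exposed it was to outside sources. Structural equation models (SEMs) tie these records to a weighted directed graph, and switched SEMs let the graph alternate among finitely many states. Before estimating the states, one should know whether noise-free records determine them, especially when there are far fewer cascades than nodes.

Baingana and Giannakis answered this question for sparse networks in their main identifiability theorem [1, Prop. 2], building on work with Bazerque on static networks [2]. The difficulty is that the rank assumption concerns the inputs, whereas uniqueness depends on the responses, which involve the inverse of an unknown matrix. In [1], two lemmas bridge this gap by means of Cramer's rule and zero sets of multivariate polynomials. No simpler proof is known to the present author, who has not had access to the text of [2].

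Several related techniques are well established. Subtracting two sparse solutions is the standard route to uniqueness in sparse recovery [3]. Hayden et al. apply it to networks under a rank condition on the observed responses [4]. Generic rank is commonly certified at one convenient choice of weights; see e.g., [1], [5]. In systems theory, the rank of a transfer matrix is traded for that of a larger matrix that is affine in the parameters [6], [7, Sec. IV-A], and the identity below is a relative of that device. Exposing random variables one at a time is the idea behind the Schwartz–Zippel lemma [8].

Against this background, the present paper makes two contributions. The main one is a short, self-contained proof of [1, Prop. 2], in which the model is never solved for the responses (Section III). The second is a by-product, namely the sharp Kruskal rank condition (Section IV).

*Notation.* Matrices and column vectors are set in bold. The $i$-th standard basis vector is $\mathbf e_i$, and $\mathbf x_i^\top,\mathbf y_i^\top$ are the $i$-th rows of $\mathbf X,\mathbf Y$. The Kruskal rank $\mathrm{kr}(\mathbf X^\top)$ is the largest $k$ for which every $k$ rows of $\mathbf X$ are linearly independent.

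## II. Model and Problem Statement

Let $C$ cascades spread over $N$ nodes. During interval $t$ the network is in state $\sigma(t)\in\{1,\dots,S\}$, and the responses $\mathbf Y_t\in\mathbb R^{N\times C}$ obey

$$\mathbf Y_t=\mathbf A^{\sigma(t)}\mathbf Y_t+\mathbf B^{\sigma(t)}\mathbf X+\mathbf E_t. \tag{1}$$

Here $\mathbf X\in\mathbb R^{N\times C}$ holds the known inputs and $\mathbf E_t$ is noise. Matrix $\mathbf A^s$ has zero diagonal, and $a^s_{ij}$ is the weight of the edge from $j$ to $i$. Matrix $\mathbf B^s$ is diagonal, with nonzero gains $b_{ii}^s$. As in [1], the active states are drawn independently across intervals, with $p_s:=\Pr(\sigma(t)=s)$.

Given an integer $K$, call $(\bar{\mathbf A},\bar{\mathbf B})$ a *candidate* if $\bar{\mathbf A}$ has zero diagonal and at most $K$ nonzero entries per row, and $\bar{\mathbf B}$ is diagonal. A candidate *fits* $\mathbf Y$ if $\mathbf Y=\bar{\mathbf A}\mathbf Y+\bar{\mathbf B}\mathbf X$. Its edges need not be those of any true state.

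**Problem statement.** The model is *identified at horizon* $T$ if, up to relabeling of the states, only the true pairs and the true switching sequence explain $\mathbf Y_1,\dots,\mathbf Y_T$ by a list of $S$ candidates. Conditions are sought under which this holds for all large $T$.

## III. Model Identifiability

The assumptions are those of [1], with the same numbering.

**as1.** There is no noise: $\mathbf E_t=\mathbf 0$.

**as2.** Each $\mathbf Y_t$ comes from one of the $S$ states, and $S$ is known.

**as3.** No $\mathbf Y_t$ is fitted by two different states.

**as4.** In every state, each node has at most $K$ incoming edges.

**as5.** The edge weights of each $\mathbf A^s$ are continuously distributed.

**as6.** The inputs satisfy $\mathrm{kr}(\mathbf X^\top)\ge 2K+1$.

As in the proof in [1], the edge sets, the gains and $\mathbf X$ are held fixed when the weights are drawn. All that is needed from (as5) is that, for some ordering of the edges of each state, every weight has an atomless distribution conditional on the earlier ones. This covers independent continuous weights, as well as dependent weights with a joint density.

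**Proposition 1** ([1, Prop. 2]). *Let (as1)–(as6) hold, and let $p_s>0$ for all $s$. With probability one, there is a finite $T_0$ such that the model is identified at every horizon $T\ge T_0$.*

The idea is to build from the data an invertible square matrix that would inherit any sparse linear relation among the responses. Steps 1 and 2 below do this, and replace both lemmas of [1]. Steps 3 and 4 are the routine conclusion, essentially as in [1].

**Proof of Proposition 1:** In Steps 1–3, fix a state $(\mathbf A,\mathbf B)$, and let $\mathbf Y$ be any solution of $(\mathbf I-\mathbf A)\mathbf Y=\mathbf B\mathbf X$.

*Step 1: The identity.* Let $\mathcal Q$ be a set of at most $2K+1$ nodes. By (as6), the rows of $\mathbf B\mathbf X$ indexed by $\mathcal Q$ are linearly independent. Hence there is $\mathbf W\in\mathbb R^{C\times N}$, not depending on the weights, such that

$$\mathbf P:=\mathbf I-\mathbf B\mathbf X\mathbf W$$

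vanishes on the rows indexed by $\mathcal Q$. Since $(\mathbf I-\mathbf A)\mathbf Y\mathbf W=\mathbf I-\mathbf P$,

$$\boxed{(\mathbf I-\mathbf A)(\mathbf Y\mathbf W+\mathbf P)=\mathbf I-\mathbf A\mathbf P.} \tag{2}$$

*Step 2: Inserting the edges.* Start from $\mathbf A=\mathbf 0$, where $\det(\mathbf I-\mathbf A\mathbf P)=1$, and insert the weights one at a time. A weight $a_{ij}$ enters only row $i$ of $\mathbf I-\mathbf A\mathbf P$, and does so affinely. It therefore changes the determinant from its current value $\alpha$ to $\alpha+\beta a_{ij}$, where $\alpha$ and $\beta$ depend only on earlier weights. If $\alpha\ne0$, at most one value of $a_{ij}$ gives zero, and by (as5) that value is almost surely missed.

Thus $\mathbf I-\mathbf A\mathbf P$ is invertible with probability one, and by (2) so is the square matrix $\mathbf Y\mathbf W+\mathbf P$. There are finitely many sets $\mathcal Q$ and states, so this holds for all of them at once.

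*Step 3: Uniqueness per interval.* Let a candidate $(\bar{\mathbf A},\bar{\mathbf B})$ fit $\mathbf Y$, and let $\mathbf f^\top,\bar{\mathbf f}^\top$ be the $i$-th rows of $\mathbf I-\mathbf A$ and $\mathbf I-\bar{\mathbf A}$. Then $\mathbf f^\top\mathbf Y=b_{ii}\mathbf x_i^\top$ and $\bar{\mathbf f}^\top\mathbf Y=\bar b_{ii}\mathbf x_i^\top$, so

$$\mathbf v:=\bar b_{ii}\mathbf f-b_{ii}\bar{\mathbf f}$$

satisfies $\mathbf v^\top\mathbf Y=\mathbf 0$. Take $\mathcal Q$ to be the union of the supports of $\mathbf f$ and $\bar{\mathbf f}$, which consists of $i$ and at most $2K$ other nodes. For this $\mathcal Q$ one also has $\mathbf v^\top\mathbf P=\mathbf 0$. Hence $\mathbf v^\top(\mathbf Y\mathbf W+\mathbf P)=\mathbf 0$, and $\mathbf v=\mathbf 0$. As $f_i=\bar f_i=1$, this gives $\bar b_{ii}=b_{ii}\neq0$, and then $\bar{\mathbf f}=\mathbf f$. Since $i$ was arbitrary, $(\bar{\mathbf A},\bar{\mathbf B})=(\mathbf A,\mathbf B)$.

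*Step 4: Collecting the states.* Let $T_0$ be the first time by which every state has been active. It is almost surely finite, because $\Pr(T_0>T)\le\sum_s(1-p_s)^T\to0$. By Step 3, any explanation of the data uses the true pair in every interval. For $T\ge T_0$, its list of $S$ candidates therefore contains all $S$ true pairs, which are distinct by (as3). The list and the switching sequence are thus the true ones, up to relabeling. $\blacksquare$

**Remark 1 (What has been removed).** In place of Steps 1 and 2, the proof in [1]:

- shows separately that $\mathbf I-\mathbf A$ is invertible;
- selects a nonsingular square submatrix of the inputs;
- expands $(\mathbf I-\mathbf A)^{-1}$ by Cramer's rule;
- writes a minor of $\mathbf Y$ as a quotient of polynomials; and
- uses the fact that a nonzero multivariate polynomial vanishes with probability zero.

None of these steps is needed here, because the right-hand side of (2) is affine in the weights. The last fact is standard, but [1] justifies it by a factorization into univariate linear factors, which already fails for $1-a_{12}a_{21}$. The idea of testing at the empty graph is retained from [1].

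**Remark 2 (Inputs of full row rank).** The other identifiability result, [1, Prop. 1], is the case $\mathbf P=\mathbf 0$ of (2), and needs neither sparsity nor random weights. If $\mathbf X$ has full row rank and pseudoinverse $\mathbf X^\dagger$, take $\mathbf W=\mathbf X^\dagger\mathbf B^{-1}$. Then (2) gives $(\mathbf Y\mathbf X^\dagger)^{-1}=\mathbf B^{-1}(\mathbf I-\mathbf A)$. The diagonal yields $\mathbf B$, the other entries yield $\mathbf A$, and Step 4 applies as before.

**Remark 3 (Why the gains are fixed).** Proposition 1 would be false if the gains could depend arbitrarily on the weights. Take $K=1$, linearly independent $\mathbf x_1,\mathbf x_2,\mathbf x_3$, and $\mathbf x_4=\mathbf x_1+\mathbf x_2-\mathbf x_3$, so that (as6) holds. With edges $1\to2\to3$ and $\mathbf B=\mathrm{diag}(1,a_{21},1,1)$, one finds

$$\mathbf y_3=a_{32}a_{21}\mathbf y_4+(1+a_{32}a_{21})\mathbf x_3,$$

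so the edge $2\to3$ can be traded for $4\to3$.

## IV. Exploiting Random Edge Weights

Assumption (as6) calls for at least $2K+1$ cascades. In compressive sensing, $2K$ Gaussian measurements determine all $K$-sparse vectors, while $K+1$ almost surely determine any fixed one [9, Thm. 1]. That result does not apply to (1), where the regressors $\mathbf Y_t$ depend on the unknown weights. A similar saving is nevertheless possible.

**Proposition 2.** *Let $K\ge1$. Proposition 1 remains true when (as6) is replaced by $\mathrm{kr}(\mathbf X^\top)\ge K+2$. For every $N\ge K+2$, it becomes false when (as6) is replaced by $\mathrm{kr}(\mathbf X^\top)\ge K+1$.*

A node has up to $K+1$ unknown coefficients, so a single extra cascade pays for not knowing where its edges come from. The proof uses a variant of (2), and is given in Appendix A. Section III does not depend on it.

## V. Conclusion

Almost-sure identifiability of switched sparse SEMs was derived from identity (2), which reduces the question to a determinant that equals one on the empty graph and is affine in each weight. The same identity covers inputs of full row rank, and a variant lowers the required Kruskal rank to the sharp value $K+2$. These results concern uniqueness from exact data. Stable and efficient recovery from so few cascades is not addressed.

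## Appendix A: Proof of Proposition 2

*Sufficiency.* Fix a state $(\mathbf A,\mathbf B)$ and a solution $\mathbf Y$ as before. Steps 1 and 2 remain valid for all sets of at most $K+1$ nodes. It is therefore enough to show that, with probability one, every candidate that fits $\mathbf Y$ contains all the true edges. The set $\mathcal Q$ in Step 3 then has at most $K+1$ elements, and Steps 3 and 4 go through.

Consider a true edge from $j$ to $i$, and a set $\mathcal Q$ of at most $K+1$ nodes with $i\in\mathcal Q$ and $j\notin\mathcal Q$. Put $\mathbf D:=\mathbf I-\mathbf e_i\mathbf e_i^\top$. The rows of $\mathbf B\mathbf X$ indexed by $\mathcal Q\cup\{j\}$ are linearly independent. Hence there is $\mathbf W$, not depending on the weights, such that

$$\mathbf P:=\mathbf D-\mathbf B\mathbf X\mathbf W$$

vanishes on the rows indexed by $\mathcal Q$ and has $j$-th row $-\mathbf e_i^\top$. Row $i$ of this definition gives $\mathbf x_i^\top\mathbf W=\mathbf 0$. As in (2),

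$$(\mathbf I-\mathbf A)(\mathbf Y\mathbf W+\mathbf P)=\mathbf D-\mathbf A\mathbf P. \tag{3}$$

The right-hand side equals $\mathbf I$ at $\mathbf A=\mathbf e_i\mathbf e_j^\top$, a matrix supported on the true edges. Start from this matrix, and overwrite its entries with the random weights one at a time. At each stage, $\det(\mathbf D-\mathbf A\mathbf P)$ is affine in the entry being overwritten, with coefficients determined by the earlier weights. If it is nonzero at the old value, it has at most one root, which is almost surely missed. By (3), with probability one $\mathbf Y\mathbf W+\mathbf P$ is invertible for all of the finitely many triples $(\mathcal Q,i,j)$.

Now suppose a candidate fits $\mathbf Y$ but omits the true edge from $j$ to $i$. Let $\bar{\mathbf f}^\top$ be the $i$-th row of $\mathbf I-\bar{\mathbf A}$, and let $\mathcal Q$ be its support. Then $(\mathcal Q,i,j)$ is one of the triples above, and

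$$\bar{\mathbf f}^\top(\mathbf Y\mathbf W+\mathbf P)=\bar b_{ii}\mathbf x_i^\top\mathbf W=\mathbf 0 .$$

This forces $\bar{\mathbf f}=\mathbf 0$, contradicting $\bar f_i=1$.

*Sharpness.* Let $C=K+1$, and take any $\mathbf X$ with $\mathrm{kr}(\mathbf X^\top)=K+1$, such as a Vandermonde matrix with distinct nodes. Let $S=1$ and $\mathbf B=\mathbf I$, and let the only edges run from nodes $2,\dots,K+1$ to node $1$. Then $\mathbf y_k=\mathbf x_k$ for $k\neq1$.

The vectors $\mathbf x_1,\mathbf x_3,\dots,\mathbf x_{K+2}$ form a basis, so $\mathbf x_2=c_1\mathbf x_1+\sum_{k=3}^{K+2}c_k\mathbf x_k$ for some constants $c_k$. Substituting this into the equation of node $1$ gives

$$\mathbf y_1=\sum_{k=3}^{K+2}(a_{1k}+a_{12}c_k)\,\mathbf y_k+(1+a_{12}c_1)\,\mathbf x_1,$$

where $a_{1,K+2}=0$. Leaving the other rows unchanged produces a second candidate that fits $\mathbf Y$. It omits the edge from $2$ to $1$, and its gains are almost surely nonzero. $\blacksquare$
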